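\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sn}[2]{\lVert#1\rVert_{[#2]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\np}{n_{\mathrm{p}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

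\title{\bf A necessary and sufficient stability condition for horizon-independent generalization bounds for LPV systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probably Approximately Correct (PAC) bounds for linear parameter-varying (LPV) systems can be made independent of the time horizon by assuming a uniform decay rate. R\'acz et al.\ conjectured that some form of stability is necessary for such bounds. We determine which form, for the classes of continuous-time LPV systems of arbitrary order defined by quadratic stability in a convex pole region. If stability holds on an arbitrarily small enlargement of the scheduling set, then a horizon-independent bound exists if and only if the region lies in a sector, that is, the damping ratio is bounded from below. A decay rate is then neither necessary nor sufficient. Without the enlargement, such a bound exists if and only if the region is bounded and stays away from the imaginary axis. Our bound for damped systems does not depend on the horizon, the order, or the slowest and fastest time constants, and its exponent is optimal up to an absolute factor. We also obtain a prediction error bound for a single trajectory with arbitrary known input and scheduling signals.
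\end{abstract}

\section{Introduction}
\label{sec:intro}

An LPV system is a linear system whose matrices depend on a measured scheduling signal \cite{toth}. When such a model is fitted to $N$ experiments of duration $T$, a PAC bound tells us by how much its error on new experiments can exceed its error on the recorded ones. R\'acz, Gonzalez, Petreczky, Bencz\'ur and Dar\'oczy \cite{racz} proved a bound of order $N^{-1/2}$ which does not depend on $T$. They assume a matrix inequality which forces the poles of the nominal system to have real part below $-\np/2$, where $\np$ is the number of scheduling variables. They conjecture that horizon-independent bounds require stability in some form, and they name learning from one long signal as a further goal.

\textbf{Contribution.}
A standard way to prescribe a form of stability is to choose a convex region $\DD$ of the left half-plane and to require quadratic stability in $\DD$ \cite{chilali}. A shifted half-plane prescribes a decay rate, and a sector with vertex at the origin prescribes a damping ratio. We consider the class of all LPV systems, of all orders, which satisfy such a requirement and the usual inequality for unit energy-to-peak gain. We prove the following.

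\textbf{(1)} For every region $\DD$ we decide whether this class has a horizon-independent PAC bound (Theorem~\ref{thm:main}). If the requirement holds slightly beyond the scheduling set, the condition is that $\DD$ lies in a sector. If it is imposed only on the scheduling set itself, the condition is that the closure of $\DD$ is a compact subset of the open left half-plane. When the condition fails, no algorithm learns the class from a number of samples independent of $T$.

\textbf{(2)} For damped systems the generalization gap is $O(N^{-\beta})$, where $\beta$ is of order $1/(\kappa\log(\np+1))$ and $\kappa$ is a dimensionless damping constant. No algorithm achieves an exponent of larger order (Theorem~\ref{thm:pac}).

\textbf{(3)} The output of a damped system can be predicted along a single noisy trajectory with a mean square error which decays polynomially in $T$. No mixing or excitation is assumed (Theorem~\ref{thm:single}).

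\textbf{Motivation: system identification.}
Thermal networks, RC circuits and discretized diffusions with varying coefficients are natural LPV systems. Their order is large and their time constants are spread over many orders of magnitude, so bounds which involve the order or the decay rate say little about them. They are, however, well damped, and this is known from physics before any data are collected.

\textbf{Motivation: machine learning.}
Selective state-space models use parameter-varying linear dynamics to represent long-range dependencies \cite{mamba}. A uniform decay rate limits the length of their memory. It is therefore useful to know whether arbitrarily long memory, non-commuting state matrices and a horizon-independent sample size are compatible. Our results show that they are.

\textbf{Related work.}
Horizon-independent bounds are known for the LPV class of \cite{racz} and for deep models with stable time-invariant blocks \cite{deep}. For selective state-space models, \cite{honarpisheh} gives such a bound when the spectral abscissa is negative. Its constant diverges as the abscissa tends to zero, and the same paper gives a lower bound which grows with $T$ for unstable models. Switched systems of unknown order are treated in \cite{sarkar} under i.i.d.\ switching, with an exponent which vanishes with the stability margin. See \cite{sattar} for a recent account of bilinear identification and \cite{parameter} for the passage from generalization to parameter error. Spectral filtering \cite{hazan,slip,marsden} dispenses with the decay rate for time-invariant systems with real or nearly real spectrum. It relies on the spectrum of one matrix, which does not describe products of non-commuting matrices.

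Our proof uses three ideas from elsewhere. Interpolating from $L^2$ to a nearby exponent in a fixed point equation is the method of Bojarski and Meyers for elliptic equations \cite{bojarski,meyers}. The boundedness of triangular truncation in Schatten norms is due to Matsaev, Gohberg and Krein \cite{gk}. Polynomial decay of singular values was derived in \cite{ku} by balancing contraction against rank growth, for equations with a bounded number of tensor product terms. The time integration in our equation does not have that form.

\textbf{Significance and novelty.}
To our knowledge, these are the first bounds for LPV systems with non-commuting state matrices which are simultaneously independent of the horizon, the order and the decay rate. The argument of \cite{racz} writes the output as a scalar product of a bounded vector depending on the system and a bounded vector depending on the signals. For damped systems no such representation exists, even approximately (Appendix~\ref{app:hilbert}). Instead, we collect the trajectories of many systems on many experiments in one matrix and bound a Schatten norm of that matrix.

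\textbf{Structure of the paper.}
Sections~\ref{sec:lpv} and~\ref{sec:learning} fix the models and the learning problem, and Section~\ref{sec:ass} defines the stability classes. The results are stated in Section~\ref{sec:main}. The PAC bound is proved in Section~\ref{sec:upper} and the characterization in Section~\ref{sec:char}. The remaining proofs are in the appendices.

\section{LPV systems}
\label{sec:lpv}

Fix $\np,\nin\ge1$, and put $\PP=[-1,1]^{\np}$ and $m=\np+1$. An LPV system $\Sigma=(A,B,C)$ is given by
\begin{equation}
\label{eq:sys}
\dot x(t)=A(p(t))x(t)+B(p(t))u(t),\qquad x(0)=0,\qquad y_\Sigma(t)=C(p(t))x(t).
\end{equation}
The input $u:[0,T]\to\R^{\nin}$ and the scheduling signal $p:[0,T]\to\PP$ are piecewise continuous. The output is scalar and is also written $y_\Sigma(u,p)$. The matrices are real and affine in $p$. For an affine function $F$ we write $F(p)=\sum_{j=0}^{\np}p_jF_j$ with $p_0=1$. The dimension of $x$ is the \emph{order} of $\Sigma$; it is finite but otherwise unrestricted.

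We denote the Euclidean and spectral norms by $|\cdot|$, the Frobenius norm by $|\cdot|_F$, and the norm of $L^2([0,T])$ by $\norm{\cdot}$.

\section{Learning problem and generalization}
\label{sec:learning}

We use the setting of \cite{racz}. A dataset $S=\{(u_i,p_i,y_i)\}_{i=1}^N$ is drawn i.i.d.\ from a distribution $\mathcal D$ on triples of signals on $[0,T]$. For a loss $\ell\ge 0$, the true and empirical risks are
\[
\cL(\Sigma)=\E_{(u,p,y)\sim\mathcal D}\,\ell\big(y_\Sigma(u,p)(T),y(T)\big),\qquad
\cL^S_N(\Sigma)=\frac1N\sum_{i=1}^N\ell\big(y_\Sigma(u_i,p_i)(T),y_i(T)\big).
\]

\begin{assumption}
\label{ass}
\textbf{Bounded signals.} Almost surely $\norm u\le L_u$ and $|y(T)|\le c_y$.
\textbf{Lipschitz loss.} The function $\ell$ is $K_\ell$-Lipschitz in each argument, and $\ell(y,y)=0$.
\end{assumption}

A class $\cE$ has a \emph{horizon-independent PAC bound} if for all $L_u,c_y,K_\ell$ there are $c,\beta>0$ with the following property. For all $T$, $N$, $\delta\in(0,1)$, and all $\mathcal D,\ell$ satisfying Assumption~\ref{ass}, with probability at least $1-\delta$,
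\begin{equation}
\label{eq:pac}
\sup_{\Sigma\in\cE}\big(\cL(\Sigma)-\cL_N^S(\Sigma)\big)\le c\Big(N^{-\beta}+\sqrt{\log(2/\delta)/N}\Big).
\end{equation}

For negative results we use a much weaker requirement. Take $\ell(y,y')=|y-y'|$ and $L_u=c_y=1$, and define the minimax excess risk
\[
\mathfrak M_{N,T}(\cE)=\inf_{\hat f}\ \sup_{\mathcal D}\Big(\E\,\cL(\hat f)-\inf_{\Sigma\in\cE}\cL(\Sigma)\Big).
\]
The infimum is over all algorithms which map $S$ to a predictor $\hat f(u,p)$ of $y(T)$. The predictor need not be an LPV system. We call $\cE$ \emph{learnable uniformly in $T$} if $\sup_T\mathfrak M_{N,T}(\cE)\to0$ as $N\to\infty$.

\section{Technical preliminaries and assumptions}
\label{sec:ass}

A \emph{region} is a convex set $\DD\subseteq\{z\in\mathbb C:\operatorname{Re}z\le0\}$ which is symmetric about the real axis and contains a point with negative real part. A \emph{sector} is a region of the form $\{z:\operatorname{Re}z\le 0,\ |\operatorname{Im}z|\le\tau|\operatorname{Re}z|\}$ with $0\le\tau<\infty$.

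\begin{definition}[Stability in a region]
\label{def:region}
Let $\DD$ be a region and $\eta\ge0$. The class $\cE(\DD,\eta)$ consists of all systems which, in some state coordinates, satisfy
\begin{align}
&v^*A(p)v\in\DD&&\text{for all complex unit vectors $v$ and all }p\in(1+\eta)\PP,\label{eq:D}\\
&A(p)+A(p)^\top+B(p)B(p)^\top\preceq0,\quad|C(p)|\le1&&\text{for all }p\in\PP.\label{eq:gain}
\end{align}
\end{definition}

\begin{definition}[Damped systems]
\label{def:damped}
Let $\kappa\ge1$. The pair $(A,B)$ is \emph{$\kappa$-damped} if
\[
A(p)=J-RK(p)R,\qquad B(p)=R\,b(p),
\]
where $R=R^\top\succeq0$, $J=-J^\top$, $JR=RJ$, and $K,b$ are affine functions with
\[
K(p)+K(p)^\top\succeq2I,\qquad|K(p)|\le\kappa,\qquad|b(p)|_F\le1\qquad(p\in\PP).
\]
The class $\cE_\kappa$ consists of all systems which, in some coordinates, are $\kappa$-damped and satisfy $|C(p)|\le1$ on $\PP$. The class $\cE_\kappa'$ is defined in the same way, except that $C(p)=c(p)R$ with $c$ affine and $|c(p)|\le1$ on $\PP$.
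\end{definition}

\textbf{Discussion on the assumptions.}
Choosing coordinates amounts to choosing a quadratic Lyapunov function. For regions given by a linear matrix inequality, quadratic $\DD$-stability in the sense of \cite{chilali} implies \eqref{eq:D}, and the converse holds when the matrices $A(p)$ are normal. The counterexamples in Section~\ref{sec:char} are normal, so Theorem~\ref{thm:main} holds with either definition. Condition \eqref{eq:gain} is the usual certificate for the generalized $H_2$ norm \cite{scherer}. It gives $\frac{d}{dt}|x|^2\le|u|^2$, and hence $|y_\Sigma(T)|\le\norm u$.

In Definition~\ref{def:damped} the matrix $R$ carries the time scales, and its eigenvalues are arbitrary. Since $\frac12\frac d{dt}|x|^2\le-|Rx|^2+|Rx||u|\le\frac12(|u|^2-|Rx|^2)$, we have
\begin{equation}
\label{eq:energy}
|x(T)|^2+\norm{Rx}^2\le\norm u^2 .
\end{equation}
Thus systems in $\cE_\kappa$ have energy-to-peak gain at most one, and systems in $\cE'_\kappa$ have $L^2$ gain at most one.

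For example, a thermal or RC network has $A(p)=-\sum_eg_e(p)d_ed_e^\top$, where $g_e$ is the conductance of edge $e$ and $d_e$ is its incidence vector scaled by the capacities. Suppose that $g_e$ is affine and $\underline g_e\le g_e(p)\le\kappa\underline g_e$ on $\PP$. Then $A$ has the required form with $J=0$ and $R^2=\sum_e\underline g_ed_ed_e^\top$, whatever the topology, the capacities and the numbers $\underline g_e$.

\begin{lemma}
\label{lem:region}
Suppose that $\eta>0$ and $\DD$ lies in a sector, or that the closure of $\DD$ is a compact subset of the open left half-plane. Then there are $\kappa,\rho$, depending only on $\DD,\eta,\nin$, such that $(A,B/\rho,C)\in\cE_\kappa$ for all $(A,B,C)\in\cE(\DD,\eta)$.
\end{lemma}

The proof is in Appendix~\ref{app:region}. For a sector of slope $\tau$ it gives $\kappa=2(1+\tau)(1+\eta)/\eta$.

\section{Main results}
\label{sec:main}

\begin{theorem}[Main result]
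\label{thm:main}
For every region $\DD$ and every $\eta\ge0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cE(\DD,\eta)$ has a horizon-independent PAC bound.
\item[(b)] $\cE(\DD,\eta)$ is learnable uniformly in $T$.
\item[(c)] Either $\eta>0$ and $\DD$ lies in a sector, or $\eta=0$ and the closure of $\DD$ is a compact subset of the open left half-plane.
\end{enumerate}
If (c) fails, then $\sup_T\mathfrak M_{N,T}(\cE(\DD,\eta))\ge1/25$ for every $N$.
\end{theorem}

Sufficiency rests on the following quantitative statement. From now on,
\begin{equation}
\label{eq:beta}
\beta=\frac1{80\,\kappa\log_2m}.
\end{equation}

\begin{theorem}[PAC bound without a decay rate]
\label{thm:pac}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\kappa\ge1$, $T>0$ and $\delta\in(0,1)$. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\forall\Sigma\in\cE_\kappa:\quad
\cL(\Sigma)-\cL^S_N(\Sigma)\le K_\ell\bigg(\frac{26\sqrt\kappa\,L_u}{N^{\beta}}+(L_u+c_y)\sqrt{\frac{2\log(2/\delta)}N}\bigg).
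\]
\item[(ii)] For all $\kappa\ge2$ and $N\ge1$,
\[
\sup_T\mathfrak M_{N,T}(\cE_\kappa)\ge\frac{e^{-4\pi}}{4\sqrt\kappa}\,(4N)^{-80/(\kappa\log_2m)}.
\]
\end{enumerate}
\end{theorem}

For the last result, consider one experiment with known signals $u,p$ on $[0,T]$. We observe
\[
dY(t)=g(t)\,dt+\varsigma\,dW(t),
\]
where $g\in L^2([0,T])$ is the unknown noise-free output and $W$ is a standard Brownian motion.

\begin{theorem}[Single trajectory]
\label{thm:single}
Let $p$ be any scheduling signal, let $\norm u^2\le T$, and let $k\ge1$ be an integer. There is a predictor $\hat y(t)$, built from $u,p,\kappa,k$ and the observations up to time $t$, such that for every $g$ and every $\Sigma\in\cE'_\kappa$,
\[
\frac1T\,\E\norm{\hat y-g}^2\le\bigg(\frac{\norm{g-y_\Sigma(u,p)}}{\sqrt T}+\frac{20}{k^\beta}\bigg)^2+\frac{1+2k\varsigma^2\log(1+T)}T .
\]
In particular, if $g$ is the output of a system in $\cE_\kappa'$, then the choice $k=\lceil(T/\log T)^{1/(1+2\beta)}\rceil$ gives an error of order $(\log T/T)^{2\beta/(1+2\beta)}$ as $T\to\infty$.
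\end{theorem}

Theorem~\ref{thm:pac}(ii) and Theorem~\ref{thm:single} are proved in Appendices~\ref{app:lower} and~\ref{app:single}.

\textbf{Discussion on the conjecture.}
For the classes $\cE(\DD,\eta)$, Theorem~\ref{thm:main} confirms that a stability condition beyond a bounded gain is necessary, and it identifies this condition. For $\eta=0$ the condition includes a decay rate. For every $\eta>0$ it does not: a full sector is learnable, although it contains arbitrarily slow and arbitrarily fast poles. On the other hand, neither the half-plane $\operatorname{Re}z\le-1$ nor the disc $|z+1|\le1$ is learnable uniformly in $T$, and systems of order two already show this. The theorem concerns the full classes. Subfamilies can be learnable for other reasons, as the matrix $J$ in Definition~\ref{def:damped} illustrates.

\textbf{Discussion on the bound: dependence on $N$.}
The rate in Theorem~\ref{thm:pac}(i) is slower than the rate $N^{-1/2}$ obtained in \cite{racz} under a different assumption. Part (ii) shows that a slower rate is unavoidable when $\kappa\log_2 m$ is large, and that the dependence of $\beta$ on both $\kappa$ and $\np$ is correct. The absolute constants in (i) and (ii) are far apart and have not been optimized. For fixed $\np$, every exponent below $1/2$ is valid once $\kappa$ is close enough to one (Remark~\ref{rem:half}).

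\section{Proof of Theorem \ref{thm:pac}(i)}
\label{sec:upper}

We bound the Rademacher complexity
\[
\mathcal R_S=\E_\sigma\sup_{\Sigma\in\cE_\kappa}\frac1N\sum_{i=1}^N\sigma_i\,y_\Sigma(u_i,p_i)(T),
\]
where $\sigma$ is uniform on $\{\pm1\}^N$.

\textbf{Notation (ensembles).}
Fix pairs $(u_i,p_i)$, $i=1,\dots,N$, with $\norm{u_i}\le L_u$. Fix also finitely many $\kappa$-damped systems $\Sigma_\alpha$, and weights $\nu_\alpha>0$ with sum one. Let $\cH$ be the complex Hilbert space of tuples $f=(f_1,\dots,f_N)$ of scalar functions on $[0,T]$, with $\norm f_\cH^2=\frac1N\sum_i\norm{f_i}^2$.

An \emph{ensemble} is a family $\psi=(\psi_{\alpha,i})$ of signals $\psi_{\alpha,i}\in L^2([0,T],\mathbb C^{d_\alpha})$. We regard it as a matrix with finitely many rows, each of which is an element of $\cH$. The row with index $(\alpha,l)$ is $\sqrt{\nu_\alpha}$ times the $l$th coordinate of $(\psi_{\alpha,1},\dots,\psi_{\alpha,N})$. The trace pairing of two ensembles is
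\[
\langle\phi,\psi\rangle=\sum_\alpha\nu_\alpha\frac1N\sum_i\int_0^T\phi_{\alpha,i}(t)^*\psi_{\alpha,i}(t)\,dt .
\]
For $\theta\in[-\frac12,\frac12]$ let $\sn\psi\theta$ be the $\ell^r$ norm of the singular values of $\psi$, where $1/r=1/2+\theta$. Thus $\theta=\frac12$, $0$ and $-\frac12$ give the trace norm, the Hilbert--Schmidt norm and the operator norm. We use the same symbol for the induced norm of a linear map between ensembles.

We need the following standard facts on Schatten norms \cite{px}. Multiplication by a contraction from the left or the right does not increase them. The norm $\sn\cdot{-\theta}$ is dual to $\sn\cdot\theta$. Finally, $\log\sn\cdot\theta$ is convex in $\theta$, both for an ensemble (H\"older) and for a linear map (Riesz--Thorin).

\medskip
\textbf{Step 1: Multiplication by the scheduling signal.}

\begin{lemma}
\label{lem:mult}
Let $0\le\theta\le\frac12$, and let $F_\alpha$ be affine matrix functions with $|F_\alpha(p)|\le1$ on $\PP$. The map $\psi_{\alpha,i}(t)\mapsto F_\alpha(p_i(t))\psi_{\alpha,i}(t)$ has $[\theta]$-norm at most $m^{2\theta}$. The ensemble $bu=(b_\alpha(p_i)u_i)$ satisfies $\sn{bu}\theta\le m^{2\theta}L_u$.
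\end{lemma}

\begin{proof}
Both claims are clear for $\theta=0$, so by convexity it suffices to treat $\theta=\frac12$. We have $F_{\alpha,0}=F_\alpha(0)$ and $F_{\alpha,j}=\frac12(F_\alpha(e_j)-F_\alpha(-e_j))$, so $|F_{\alpha,j}|\le1$. Likewise $|b_{\alpha,j}|_F\le1$. The map is a sum of $m$ terms. The $j$th term multiplies from the left by $\bigoplus_\alpha F_{\alpha,j}$, and from the right by the operator of multiplication by $p_{i,j}(t)$ on $\cH$. Both are contractions.

The ensemble $bu$ is the sum, over $j$ and over the input channels $k$, of the rank one matrices with column $(\sqrt{\nu_\alpha}\,b_{\alpha,j}e_k)_\alpha$ and row $(p_{i,j}u_{i,k})_i$. For fixed $j$, the sum of their trace norms is at most $(\sum_\alpha\nu_\alpha|b_{\alpha,j}|_F^2)^{1/2}L_u\le L_u$ by the Cauchy--Schwarz inequality.
\end{proof}

\textbf{Step 2: Integration in time, uniformly over all time scales.}
For $\mu>0$ define
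\[
(\cG\psi)_{\alpha,i}(t)=\int_0^t\mu R_\alpha^2\,e^{(t-s)(J_\alpha-\mu R_\alpha^2)}\psi_{\alpha,i}(s)\,ds,\qquad\cS=2\cG-I.
\]

\begin{lemma}
\label{lem:S}
We have $\sn\cS\theta\le9^{4\theta}$ for $0\le\theta\le\frac14$.
\end{lemma}

\begin{proof}
The matrices $J_\alpha$ and $R_\alpha$ are normal and commute. After a unitary change of rows, $\cG$ therefore acts on row $l$ by causal convolution with $\lambda_le^{(\ii h_l-\lambda_l)t}$, for some $\lambda_l\ge0$ and $h_l\in\R$. Extension by zero to $\R$, the unitary Fourier transform and restriction to $[0,T]$ are right multiplications by contractions. It is thus enough to bound the map which multiplies row $l$, now a function of $i$ and of the frequency $\omega$, by
\[
s_l(\omega)=\frac{\lambda_l-\ii(\omega-h_l)}{\lambda_l+\ii(\omega-h_l)},
\]
where $s_l=-1$ if $\lambda_l=0$. As $|s_l|=1$, the claim holds for $\theta=0$. It remains to prove it for $\theta=\frac14$.

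For a real vector $\xi$, let $\mathcal T_\xi$ be the map which multiplies row $l$ by $\operatorname{sgn}(\omega-\xi_l)$. We claim that
\begin{equation}
\label{eq:trunc}
\sn{\mathcal T_\xi}{1/4}\le1+\sqrt2 .
\end{equation}
This is a classical bound for triangular truncation \cite[Chapter III]{gk}, and we recall its proof. Write $\psi=U+V$, where row $l$ of $U$ is supported on $\omega>\xi_l$ and row $l$ of $V$ on $\omega<\xi_l$. Then $\mathcal T_\xi\psi=U-V$. The $(l,l')$ entry of $UV^*$ vanishes unless $\xi_l<\xi_{l'}$, so $\tr(UV^*)^2=0$. Put
\[
Z=\begin{bmatrix}0&U\\V^*&0\end{bmatrix},\qquad X=Z+Z^*,\qquad Y=-\ii(Z-Z^*).
\]
Then $\tr(X+\ii Y)^4=16\tr Z^4=32\tr(UV^*)^2=0$. Taking real parts and using H\"older's inequality gives
\[
\tr X^4+\tr Y^4=4\tr X^2Y^2+2\tr XYXY\le6\,(\tr X^4)^{1/2}(\tr Y^4)^{1/2}.
\]
Hence $\tr Y^4\le(1+\sqrt2)^4\tr X^4$. Since $\tr X^4=2\sn{U+V}{-1/4}^4$ and $\tr Y^4=2\sn{U-V}{-1/4}^4$, we get $\sn{\mathcal T_\xi}{-1/4}\le1+\sqrt2$. The map $\mathcal T_\xi$ is self-adjoint for the trace pairing, so \eqref{eq:trunc} follows by duality.

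If $\lambda_l>0$, then $s_l(\pm\infty)=-1$ and $\int|s_l'|=2\pi$, whatever $\lambda_l$ and $h_l$ are. Let $\xi_l$ be random with density $|s_l'|/(2\pi)$, independently for each $l$, and let $\epsilon_l=s_l'(\xi_l)/|s_l'(\xi_l)|$. If $\lambda_l=0$, put $\xi_l=\epsilon_l=0$. In both cases
\[
s_l(\omega)=-1+\frac12\int_\R\operatorname{sgn}(\omega-\xi)\,s_l'(\xi)\,d\xi=-1+\pi\,\E\big[\epsilon_l\operatorname{sgn}(\omega-\xi_l)\big].
\]
So our map equals $-I+\pi\,\E[\diag(\epsilon)\mathcal T_\xi]$. By \eqref{eq:trunc} its $[\frac14]$-norm is at most $1+\pi(1+\sqrt2)<9$.
\end{proof}

\textbf{Step 3: A Schatten norm bound for the trajectories.}
Take $\mu=2\kappa$. Let $x_{\alpha,i}$ be the state of $\Sigma_\alpha$ driven by $(u_i,p_i)$, and let $z=(R_\alpha x_{\alpha,i})$. Let $\cK$ be multiplication by $K_\alpha(p_i(t))/\mu$, and put
\begin{equation}
\label{eq:w}
w=(I-\cK)z+bu/\mu .
\end{equation}
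With the indices suppressed, the state equation becomes
\begin{equation}
\label{eq:split}
\dot x=(J-\mu R^2)x+\mu Rw,\qquad\text{so that}\qquad z=\cG w=\tfrac12(w+\cS w).
\end{equation}

\begin{lemma}
\label{lem:main}
With $\beta$ as in \eqref{eq:beta}, we have $\sn w\beta\le12.5\,L_u$ and $\sn z\beta\le13.25\,L_u$.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:split} into \eqref{eq:w} gives $(I+\cK)w=(I-\cK)\cS w+bu/\kappa$, that is,
\begin{equation}
\label{eq:fixed}
w=\cM\cS w+\frac1\kappa(I+\cK)^{-1}bu,\qquad\cM=(I+\cK)^{-1}(I-\cK).
\end{equation}
We bound $\cM\cS$ at two exponents and interpolate.

For a matrix $\tilde K=K_\alpha(p)/\mu$ and a complex vector $v$ we have $\operatorname{Re}v^*\tilde Kv\ge|v|^2/(2\kappa)$ and $|(I+\tilde K)v|\le\frac32|v|$. Therefore
\[
|(I-\tilde K)v|^2=|(I+\tilde K)v|^2-4\operatorname{Re}v^*\tilde Kv\le\Big(1-\frac8{9\kappa}\Big)|(I+\tilde K)v|^2 .
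\]
Since $\cM$ acts pointwise, this and Lemma~\ref{lem:S} give $\sn{\cM\cS}0\le e^{-4/(9\kappa)}$.

Next let $\theta_0=1/(4\log_2m)\le\frac14$. Lemma~\ref{lem:mult} gives $\sn\cK{\theta_0}\le m^{2\theta_0}/2=2^{-1/2}$. By the Neumann series and Lemma~\ref{lem:S},
\[
\sn{\cM\cS}{\theta_0}\le9\cdot\frac{1+2^{-1/2}}{1-2^{-1/2}}<e^4 .
\]
As $\beta=\theta_0/(20\kappa)$, interpolation yields
\[
\sn{\cM\cS}\beta\le\exp\Big(-\frac{19}{20}\cdot\frac4{9\kappa}+\frac4{20\kappa}\Big)\le e^{-1/(5\kappa)}.
\]

We have $m^{2\beta}\le2^{1/40}<1.02$. Hence $\sn\cK\beta\le0.51$ and $\sn{bu}\beta\le1.02L_u$ by Lemma~\ref{lem:mult}. The norm $\sn w\beta$ is finite, because $w$ has finitely many rows. Using \eqref{eq:fixed} and $(1-e^{-1/(5\kappa)})^{-1}\le1+5\kappa\le6\kappa$, we obtain
\[
\sn w\beta\le6\kappa\cdot\frac{1.02\,L_u}{0.49\,\kappa}\le12.5\,L_u .
\]
Finally, $\sn\cS\beta\le9^{1/20}<1.12$, so $\sn z\beta\le1.06\sn w\beta$ by \eqref{eq:split}.
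\end{proof}

\textbf{Step 4: Showing $\mathcal R_S\le13\sqrt\kappa\,L_uN^{-\beta}$.}
Choose an arbitrary system $\Sigma_\sigma\in\cE_\kappa$ for each $\sigma\in\{\pm1\}^N$, and apply the above with $\alpha=\sigma$ and $\nu_\sigma=2^{-N}$. Define
\[
\Gamma_\sigma(t)=\mu R_\sigma e^{-(T-t)(J_\sigma+\mu R_\sigma^2)},\qquad\phi_{\sigma,i}(t)=\sigma_i\,\Gamma_\sigma(t)\,C_\sigma(p_i(T))^\top .
\]
Solving \eqref{eq:split} for $x(T)$ shows that
\begin{equation}
\label{eq:pair}
\E_\sigma\frac1N\sum_i\sigma_i\,y_{\Sigma_\sigma}(u_i,p_i)(T)=\langle\phi,w\rangle .
\end{equation}
Moreover,
\[
\int_0^T\Gamma_\sigma^\top\Gamma_\sigma\,dt=\int_0^T\mu^2R_\sigma^2e^{-2\mu tR_\sigma^2}\,dt\preceq\frac\mu2I=\kappa I,
\]
and so $\sn\phi0\le\sqrt\kappa$.

To bound the operator norm, write $\phi=\sum_{j=0}^{\np}\phi^{j}$ with $\phi^j_{\sigma,i}=\sigma_ip_{i,j}(T)\Gamma_\sigma C_{\sigma,j}^\top$. For $f\in\cH$, the Cauchy--Schwarz inequality and the independence of the signs give
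\[
|\phi^jf|^2=\E_\sigma\bigg|\int_0^T\Gamma_\sigma(t)C_{\sigma,j}^\top\,\frac1N\sum_i\sigma_ip_{i,j}(T)f_i(t)\,dt\bigg|^2
\le\kappa\,\E_\sigma\Big\lVert\frac1N\sum_i\sigma_ip_{i,j}(T)f_i\Big\rVert^2\le\frac\kappa N\norm f_\cH^2 .
\]
Thus $\sn\phi{-1/2}\le m\sqrt{\kappa/N}$. By convexity, $\sn\phi{-\beta}\le\sqrt\kappa\,m^{2\beta}N^{-\beta}$. By duality and Lemma~\ref{lem:main}, the quantity \eqref{eq:pair} is at most $1.02\cdot12.5\sqrt\kappa\,L_uN^{-\beta}$. Since the systems $\Sigma_\sigma$ were arbitrary, the bound on $\mathcal R_S$ follows.

\medskip
\textbf{Step 5: The PAC bound.}
By \eqref{eq:energy}, the losses lie in $[0,c_0]$ with $c_0=K_\ell(L_u+c_y)$. By \cite[Theorem 26.5 and Lemma 26.9]{ssbd}, with probability at least $1-\delta$,
\[
\sup_{\Sigma\in\cE_\kappa}\big(\cL(\Sigma)-\cL_N^S(\Sigma)\big)\le2K_\ell\,\E\mathcal R_S+c_0\sqrt{2\log(2/\delta)/N}.
\]
Step 4 completes the proof.\qed

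\begin{remark}
\label{rem:half}
Fix $0<\theta<\frac12$. Matsaev's theorem states that triangular truncation is bounded in the Schatten norm of every order $1<r<\infty$, with a constant depending only on $r$ \cite[Chapter III]{gk}. The proof of Lemma~\ref{lem:S} then gives $\sn\cG\theta\le c_\theta$ for a constant $c_\theta$. Take $\mu=1$ in \eqref{eq:w} and note that $|I-K(p)|^2\le\kappa^2-1$. If $mc_\theta\sqrt{\kappa^2-1}\le\frac12$, then Lemma~\ref{lem:mult} gives $\sn w\theta\le2mL_u$, and Step 4 gives $\mathcal R_S\le2m^2L_uN^{-\theta}$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:char}

The implication (c)$\Rightarrow$(a) follows from Lemma~\ref{lem:region} and Theorem~\ref{thm:pac}(i), applied with the inputs $\rho u$.

For (a)$\Rightarrow$(b), take a system which minimizes the empirical risk to within $1/N$. Its expected excess risk is at most $1/N$ plus the expectation of the left side of \eqref{eq:pac}. The losses are at most $2$, so \eqref{eq:pac} with $\delta=1/N$ shows that this tends to zero uniformly in $T$ and $\mathcal D$.

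It remains to prove the last statement of the theorem, which implies (b)$\Rightarrow$(c). We use a standard no-free-lunch argument. In all our examples only the first input channel is active.

\begin{lemma}
\label{lem:shatter}
Let $(u_i,p_i)$, $i=1,\dots,n$, be distinct pairs of signals on $[0,T]$ with $\norm{u_i}\le1$ and $n\ge4N$. Let $a>0$ and $|y_0|+a\le1$. Suppose that for every $\varepsilon\in\{\pm1\}^n$ some $\Sigma\in\cE$ satisfies
\[
|y_\Sigma(u_i,p_i)(T)-y_0-a\varepsilon_i|\le a/2\qquad(i=1,\dots,n).
\]
Then $\mathfrak M_{N,T}(\cE)\ge a/4$.
\end{lemma}

\begin{proof}
Let $\mathcal D_\varepsilon$ choose $i$ uniformly and attach the label $y(T)=y_0+a\varepsilon_i$. The best risk in $\cE$ is at most $a/2$. Now draw $\varepsilon$ uniformly. If $i$ does not occur in the dataset, then $\varepsilon_i$ is independent of the prediction at $i$, and the expected loss there is at least $a$. At least $3n/4$ indices do not occur. Hence the risk of any algorithm, averaged over $\varepsilon$, is at least $3a/4$.
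\end{proof}

Assume that (c) fails and put $n=4N$.

\medskip
\textbf{Case 1: $\DD$ lies in no sector.}
Then $\DD$ contains a point $-\gamma+\ii(1+\eta)\omega$ with $\omega>\pi4^n\gamma$. By convexity we may move it slightly so that $\gamma>0$. For $\theta\in[0,1]$ let
\[
A(p)=-\gamma I+\theta\omega p_1\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\sqrt\gamma\,e_1,\qquad C=e_1^\top .
\]
This system belongs to $\cE(\DD,\eta)$. Let $T=2/\gamma$. In experiment $i$, apply $u=\sqrt\gamma$ and $p=0$ on the first half of $[0,T]$. On the second half, apply $u=0$ and set the first scheduling variable to $\pi4^i\gamma/\omega\le1$. The output at time $T$ is
\[
a\cos(\pi4^i\theta),\qquad a=e^{-1}(1-e^{-1}).
\]
Given $\varepsilon$, take $\theta=\sum_{l:\,\varepsilon_l=-1}4^{-l}$. Modulo $2\pi$, the angle $\pi4^i\theta$ lies in $[0,\pi/3]$ if $\varepsilon_i=1$ and in $[\pi,4\pi/3]$ if $\varepsilon_i=-1$. So Lemma~\ref{lem:shatter} applies with $y_0=0$, and $a/4>1/25$.

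\medskip
\textbf{Case 2: $\DD$ lies in a sector.}
Then $\eta=0$, and the closure of $\DD$ is not a compact subset of the open left half-plane. So the real parts of the points of $\DD$ are unbounded or approach zero. By symmetry and convexity, $\DD$ contains intervals $[-\gamma_2,-\gamma_1]$ with $\gamma_1>0$ and $\gamma_2/\gamma_1$ arbitrarily large. We construct an RC network whose slowest decay rate encodes one bit at each of $n$ scheduling values close to the boundary of $\PP$.

Write $s=(1+p_1)/2\in[0,1]$. For $\mathcal J\subseteq\{1,\dots,n\}$ and $\Lambda>1$, let $F(s)$ be the symmetric matrix of the quadratic form
\[
s\,x_0^2+\sum_{l\in\mathcal J}\big(\Lambda^{-l}(x_0-x_l)^2+s\Lambda^lx_l^2\big)
\]
in the variables $x_0$ and $x_l$, $l\in\mathcal J$. The minimum of this form over the $x_l$, $l\in\mathcal J$, is $f(s)x_0^2$, where
\[
f(s)=s+\sum_{l\in\mathcal J}\frac s{\Lambda^{-l}+s\Lambda^l}.
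\]
As $\Lambda\to\infty$,
\begin{equation}
\label{eq:f}
f(1)\to1,\qquad\Lambda^if(\Lambda^{-2i})=\Lambda^{-i}+\sum_{l\in\mathcal J}\frac1{\Lambda^{i-l}+\Lambda^{l-i}}\to\tfrac12\mathbf 1_{\{i\in\mathcal J\}} .
\end{equation}
Let $E=\diag(1,M,\dots,M)$, let $e_0$ be the basis vector of the coordinate $x_0$, and put
\[
A=-EF(s)E,\qquad B=s\,e_0,\qquad C=e_0^\top .
\]
These matrices are affine in $p$. They satisfy \eqref{eq:gain}, because $-A\succeq se_0e_0^\top$. As $M\to\infty$, the Schur complement formula gives
\[
(I-A)^{-1}=E^{-1}\big(E^{-2}+F(s)\big)^{-1}E^{-1}\to\frac{e_0e_0^\top}{1+f(s)} .
\]
For $t>0$ and symmetric $A\preceq0$, the matrix $e^{tA}$ is obtained by applying the function $r\mapsto e^{t-t/r}$ to $(I-A)^{-1}$. This function is continuous on $[0,1]$, with value $0$ at $r=0$. Hence $e^{tA}\to e^{-tf(s)}e_0e_0^\top$.

In experiment $i$, apply $u=1$ and $s=1$ for one unit of time, and then $u=0$ and $s=\Lambda^{-2i}$ for time $2\Lambda^i$. Precede this by an interval with $u=0$, so that all experiments have the same duration. As $M\to\infty$, the final output tends to
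\[
\frac{1-e^{-f(1)}}{f(1)}\exp\big(-2\Lambda^if(\Lambda^{-2i})\big).
\]
By \eqref{eq:f}, as $\Lambda\to\infty$ this tends to $y_0-a$ if $i\in\mathcal J$ and to $y_0+a$ otherwise, where
\[
y_0=(1-e^{-2})/2,\qquad a=(1-e^{-1})^2/2 .
\]
Fix first $\Lambda$ and then $M$ so that the error is at most $a/4$ for all $i$ and $\mathcal J$. Next replace $A$ by $A-\zeta I$, with $\zeta>0$ so small that the errors are at most $a/2$. Now the spectra of all the matrices $A(p)$, $p\in\PP$, lie in one compact subinterval of $(-\infty,0)$. Some multiple of this interval, by a factor $\lambda>0$, lies in $\DD$. The systems $(\lambda A,\sqrt\lambda B,C)$ then belong to $\cE(\DD,0)$. With the signals $\sqrt\lambda\,u(\lambda t)$ and $p(\lambda t)$, the input energies and the final outputs are unchanged. Lemma~\ref{lem:shatter} applies, and again $a/4>1/25$.\qed

\section{Conclusion}

We determined the pole regions for which quadratically stable LPV systems of arbitrary order have horizon-independent generalization bounds. As soon as stability persists slightly beyond the scheduling set, the decisive quantity is the damping ratio, and the memory of the system may be arbitrarily long. The results concern the amount of data and not the cost of computation. Efficient algorithms, the exact value of the exponent, and single trajectories whose inputs are generated in closed loop remain open.

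\appendix

\section{Proof of Lemma \ref{lem:region}}
\label{app:region}

Write $-A(p)=H(p)+W(p)$ with $H$ symmetric and $W$ skew-symmetric. In both cases we take $J=0$.

Suppose that $\eta>0$ and that $\DD$ lies in the sector of slope $\tau$. By \eqref{eq:D}, we have $H(p)\succeq0$ and $\pm\ii W(p)\preceq\tau H(p)$ on $(1+\eta)\PP$. Put $\vartheta=\eta/(1+\eta)$ and $R=(\vartheta H(0))^{1/2}$. For $p\in\PP$,
\[
H(p)=\vartheta H(0)+(1-\vartheta)H((1+\eta)p),\qquad H(p)=2H(0)-H(-p).
\]
Together with \eqref{eq:gain}, this gives
\[
R^2\preceq H(p)\preceq\frac2\vartheta R^2,\qquad\pm\ii W(p)\preceq\frac{2\tau}\vartheta R^2,\qquad B(p)B(p)^\top\preceq\frac4\vartheta R^2 .
\]
In particular $H(p)$, $W(p)$ and $B(p)^\top$ vanish on $\ker R$. Let $\Pi$ be the orthogonal projection onto $\ker R$, let $R^+$ be the pseudoinverse of $R$, and set
\[
K(p)=\Pi-R^+A(p)R^+,\qquad b(p)=R^+B(p)/\rho,\qquad\rho=2\sqrt{\nin/\vartheta}.
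\]
Then $A=-RKR$, $B/\rho=Rb$, $K+K^\top\succeq2I$, $|K|\le2(1+\tau)/\vartheta$ and $|b|_F\le1$ on $\PP$.

Suppose instead that $\operatorname{Re}z\le-\gamma<0$ and $|z|\le\Gamma$ on $\DD$. Then $\gamma I\preceq H(p)\preceq\Gamma I$ and $|W(p)|\le\Gamma$. We take $R=\sqrt\gamma I$, $\kappa=2\Gamma/\gamma$ and $\rho=\sqrt{2\nin\Gamma/\gamma}$.\qed

\section{Proof of Theorem \ref{thm:pac}(ii)}
\label{app:lower}

Let $q\ge2$ be the largest power of two not exceeding $m$, so that $\log_2q\ge\frac12\log_2m$. Let $s=\lceil\log_q(4N)\rceil$. We apply Lemma~\ref{lem:shatter} with one experiment for each word $w\in\{1,\dots,q\}^s$. Fix signs $\varepsilon_w$. The system will store a word, apply its sign, and erase the word when it is read for a second time.

\textbf{Orthogonal transitions.}
Let $\mathcal V$ be a real space with an orthonormal basis consisting of vectors $\mathbf a_v$, for the words $v$ of length less than $s$, and $\mathbf b_v$, for the words $v$ of length at most $s$. For each letter $e$ put
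\[
U_e\mathbf a_v=\begin{cases}\mathbf a_{ve},&|v|<s-1,\\ \varepsilon_{ve}\mathbf b_{ve},&|v|=s-1,\end{cases}
\qquad U_e\mathbf b_{ev}=\mathbf b_v\quad(|v|<s).
\]
The prescribed images are orthonormal, and $U_e\mathbf b_\emptyset$ is not prescribed. So $U_e$ extends to an orthogonal matrix with determinant one. Applying these matrices along the word $ww$ maps $\mathbf a_\emptyset$ to $\varepsilon_w\mathbf b_\emptyset$.

\textbf{Generators.}
Write $U_e=\exp(\pi D_e)$ with $D_e$ real, skew-symmetric and $|D_e|\le1$. Let $G_e=(I+D_e^2)^{1/2}$, which commutes with $D_e$. On $\mathcal V\otimes\R^{q+1}$, with $f_0,\dots,f_q$ the standard basis of $\R^{q+1}$, define the skew-symmetric matrices
\[
H_e=G_e\otimes(f_ef_0^\top-f_0f_e^\top)+2D_e\otimes f_ef_e^\top .
\]
On the invariant subspace $\mathcal V\otimes\operatorname{span}(f_0,f_e)$ we have
\[
H_e=\begin{bmatrix}D_e&0\\0&D_e\end{bmatrix}+\begin{bmatrix}-D_e&-G_e\\G_e&D_e\end{bmatrix}.
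\]
The two terms commute, and the square of the second is $-I$. Hence
\begin{equation}
\label{eq:gate}
\exp(\pi H_e)(x\otimes f_0)=-U_ex\otimes f_0\qquad(x\in\mathcal V).
\end{equation}
For $c\in\R^q$, the matrix $X=\sum_ec_eG_e\otimes f_ef_0^\top$ has norm at most $|c|$. It maps $\mathcal V\otimes f_0$ into the orthogonal complement of this space and vanishes on that complement, so $|X-X^\top|\le|c|$. The remaining part of $\sum_ec_eH_e$ is block diagonal, with norm at most $2|c|$. Thus $|\sum_ec_eH_e|\le3|c|$.

\textbf{The system.}
Let $h_1,\dots,h_q\in\{\pm1\}^q$ be the rows of a Hadamard matrix whose first column consists of ones. Put $\bar p=(1,p_1,\dots,p_{q-1})$ and $c_e(p)=h_e^\top\bar p/q$. Then $|c(p)|\le1$ on $\PP$, and $c(p)$ is the $e$th unit vector when $\bar p=h_e$. Define
\[
A(p)=-I+\frac\kappa4\sum_ec_e(p)H_e,\qquad B=\mathbf a_\emptyset\otimes f_0,\qquad C=(\mathbf b_\emptyset\otimes f_0)^\top .
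\]
For $\kappa\ge2$ we have $|A(p)|^2\le1+9\kappa^2/16\le\kappa^2$. So the system lies in $\cE_\kappa$, with $R=I$ and $J=0$.

\textbf{The experiments.}
In experiment $w$, first apply $u=\sqrt\kappa$ and $p=0$ for time $1/\kappa$. Since $|e^{tA(0)}-I|\le\kappa t$, the state is then within $1/(2\sqrt\kappa)$ of $B/\sqrt\kappa$. Afterwards set $u=0$, and for each successive letter $e$ of $ww$ hold $\bar p=h_e$ for time $4\pi/\kappa$. The transition matrix of this phase is $e^{-8\pi s/\kappa}$ times an orthogonal matrix. By \eqref{eq:gate}, and because the number of letters is even, that orthogonal matrix maps $B$ to $\varepsilon_wC^\top$. So the final output is within $a/2$ of $a\varepsilon_w$, where
\[
a=\frac{e^{-8\pi s/\kappa}}{\sqrt\kappa}\ge\frac{e^{-4\pi}}{\sqrt\kappa}(4N)^{-8\pi/(\kappa\ln q)}\ge\frac{e^{-4\pi}}{\sqrt\kappa}(4N)^{-80/(\kappa\log_2m)}.
\]
There are $q^s\ge4N$ experiments, and they do not depend on $\varepsilon$. Lemma~\ref{lem:shatter} gives the claim.\qed

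\section{Proof of Theorem \ref{thm:single}}
\label{app:single}

\textbf{A common subspace.}
Let $\mathcal Y=\{y_\Sigma(u,p):\Sigma\in\cE_\kappa'\}$, a subset of the real space $L^2([0,T])$. We first find one subspace of dimension at most $2k$ which is within $20\sqrt Tk^{-\beta}$ of every element of $\mathcal Y$.

Take any finitely many systems in $\cE'_\kappa$, with any weights $\nu$, and apply Section~\ref{sec:upper} with $N=1$ and $L_u=\sqrt T$. The outputs form the ensemble $y=(c_\alpha(p)z_\alpha)$. By Lemmas~\ref{lem:mult} and~\ref{lem:main}, $\sn y\beta\le M:=14\sqrt T$. Let $1/r=1/2+\beta$. The singular values $s_1\ge s_2\ge\dots$ of $y$ satisfy $s_k\le Mk^{-1/r}$, and so
\[
\sum_{j>k}s_j^2\le s_k^{2-r}M^r\le M^2k^{-2\beta}.
\]
Hence some orthogonal projection $P$ of rank at most $k$ satisfies
\begin{equation}
\label{eq:avg}
\sum_\alpha\nu_\alpha\langle y_\alpha,(I-P)y_\alpha\rangle\le M^2k^{-2\beta}.
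\end{equation}
The set $\{P:0\preceq P\preceq I,\ \tr P\le k\}$ is convex, and it is compact in the weak operator topology. The left side of \eqref{eq:avg} is affine and continuous in $P$, and affine in the finitely supported probability measure $\nu$ on $\mathcal Y$. By the minimax theorem \cite{fan}, a single $P$ in this set satisfies $\langle y,(I-P)y\rangle\le M^2k^{-2\beta}$ for all $y\in\mathcal Y$.

Let $\Pi$ be the spectral projection of $P$ for the eigenvalues greater than $\frac12$. Its rank $d$ is at most $2k$, and $I-\Pi\preceq2(I-P)$. Therefore
\begin{equation}
\label{eq:width}
\norm{y-\Pi y}\le\sqrt2Mk^{-\beta}\le20\sqrt Tk^{-\beta}\qquad(y\in\mathcal Y).
\end{equation}

\textbf{The predictor.}
We run online ridge regression in this subspace; its analysis is a continuous-time version of the standard one \cite{vovk}. Let the entries of $\varphi(t)\in\R^d$ form an orthonormal basis of the range of $\Pi$, and put
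\[
G_t=\frac1TI+\int_0^t\varphi\varphi^\top ds,\qquad\xi_t=\int_0^t\varphi\,dY,\qquad\hat y(t)=\varphi(t)^\top G_t^{-1}\xi_t .
\]
For $v_t=-\xi_t^\top G_t^{-1}\xi_t$, It\^o's formula gives
\[
dv_t=\hat y^2\,dt-2\hat y\,dY-\varsigma^2\,d\log\det G_t .
\]
Since $|\hat y(t)|\le T|\varphi(t)||\xi_t|$ and $\E|\xi_t|^2$ is bounded, the integral $\int\hat y\,dW$ has mean zero. As $G_T=(1+T)G_0$, we get
\[
\E\norm{\hat y-g}^2=\norm g^2+\E v_T+\varsigma^2d\log(1+T).
\]
For every fixed $\theta\in\R^d$ we have $v_T\le\theta^\top G_T\theta-2\theta^\top\xi_T$. Taking expectations gives
\[
\norm g^2+\E v_T\le\norm{g-\theta^\top\varphi}^2+|\theta|^2/T .
\]
Choose $\theta$ so that $\theta^\top\varphi=\Pi y_\Sigma(u,p)$. Then $|\theta|^2\le T$ by \eqref{eq:energy}. The theorem follows from \eqref{eq:width} and the triangle inequality.\qed

\section{Damped systems have no bounded Hilbert space representation}
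\label{app:hilbert}

We show that there are no bounded families $w^\Sigma$ and $\varphi^{u,p}$ in a Hilbert space such that
\[
|y_\Sigma(u,p)(1)-\langle w^\Sigma,\varphi^{u,p}\rangle|\le1/20
\]
for all $\Sigma\in\cE_3$, all $\norm u\le1$ and all $p$. The argument is Grothendieck's double limit test \cite{groth}. Take
\[
J=0,\qquad R=\diag(1,\sqrt\lambda),\qquad K(p)=\begin{bmatrix}2&-p_1\\0&2\end{bmatrix},\qquad b=e_2,\qquad C=e_1^\top,
\]
and let $u(t)=p_1(t)=\cos\omega t$. With $z=\sqrt\lambda\,x_2$, the state equations are
\[
\dot z=-2\lambda z+\lambda u,\qquad\dot x_1=-2x_1+p_1z .
\]
Denote the output at time $1$ by $y(\lambda,\omega)$. For fixed $\lambda$, we have $z\to0$ uniformly as $\omega\to\infty$. For fixed $\omega$, we have $z\to u/2$ in $L^2$ as $\lambda\to\infty$. Hence
\[
\lim_{\lambda\to\infty}\lim_{\omega\to\infty}y(\lambda,\omega)=0,\qquad
\lim_{\omega\to\infty}\lim_{\lambda\to\infty}y(\lambda,\omega)=\frac{1-e^{-2}}8>\frac1{10}.
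\]
If the bounded families existed, we could choose sequences $\lambda\to\infty$ and $\omega\to\infty$ along which they converge weakly. The two iterated limits of the scalar products would then be equal. The two limits above would differ by at most $1/10$, a contradiction.

\end{document}
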